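# Beyond Slow Evolution: How Far Must a Graph Fourier Basis Move When an Edge Changes?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a graph Fourier basis has to move when a graph evolves edge by edge. Call an orthonormal basis with frequency labels an *$\varepsilon$-Fourier basis* if it reproduces the quadratic form of the regularized Laplacian $L+N^{-2}I$ within a factor $e^{\pm\varepsilon}$. For every sequence of edge insertions and deletions in an unweighted graph on $N$ vertices, a deterministic online algorithm maintains such a basis with amortized movement $O(\varepsilon^{-1}\log N)$ per event in nuclear norm. No assumption on eigenvalue gaps is made. For small $\varepsilon$ and $N\ge\varepsilon^{-2}$ this bound is optimal up to a constant, even offline, whereas exact eigenbases can be forced to move by $\Omega(N)$ per event. The movement consists of plane rotations and reflections, whose amortized number obeys the same bound up to a factor $O((\log(2/\varepsilon)+\log\log N)^2)$. If edges are only inserted, the movement over the entire history is $O(\varepsilon^{-1}N\log N)$. The bases yield an orthogonal time-vertex transform that diagonalizes the vertex part of the joint Laplacian to the same accuracy. Over $T$ events, it diagonalizes the temporal part up to a remainder of nuclear norm $O(T\varepsilon^{-1}\log N)$. In the above range of parameters, this order is worst-case optimal among all orthogonal transforms with that vertex accuracy.

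## 1 Introduction

Most temporal graphs are recorded as streams of events. A message is sent, an item is bought or a link fails, and one edge appears or disappears. Spectral analysis of such data needs a notion of frequency that survives these events.

For a fixed graph, the joint Fourier transform combines the graph Fourier transform with a Fourier transform in time (Loukas & Foucard, 2016). Bastos et al. (2024) extended it to changing graphs. Their Evolving Graph Fourier Transform (EFT) expands each snapshot of a signal in the current Laplacian eigenbasis, and then transforms each sequence of coefficients along time. The second stage measures the variation of the signal only if the basis itself varies little. Their comparison with the eigenbasis of the joint time-vertex Laplacian accordingly scales with the rate of change of the graph, with inverse eigenvalue gaps, and with powers of $N$ and $T$.

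Event streams lie outside this regime. One unweighted edge changes the Laplacian by $2$ in operator norm, while a bounded-degree graph has average eigenvalue spacing $O(1/N)$. In fact, we show that one edge can turn a constant fraction of all eigenvectors through a constant angle. This leaves a basic question: does an evolving graph have any accurate Fourier basis that stays almost in place from one event to the next?

We show that it always does. We replace exact diagonalization by diagonalization to relative accuracy $\varepsilon$, which resolves low frequencies as well as high ones. The main step is a descent lemma whose constants do not depend on the dimension. Whenever a basis is inaccurate, one rotation or reflection improves it by a definite amount. An event can undo only as much progress as it changes the log-determinant of the regularized Laplacian.

Our contributions are as follows.

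- **Tracking.** We maintain an $\varepsilon$-Fourier basis of any sequence of positive definite matrices, given a bound on their spectral range. For edge events, the total movement is $O(1/\varepsilon)$ times the total variation of the log-determinant (Theorem 1). A variant bounds the number of rotations and reflections at each individual step, at the price of about one more factor $\log N$ (Theorem 2).
- **A transform for event streams.** We construct an orthogonal transform whose coefficients each carry a vertex frequency and a temporal frequency (Theorem 3). For any unweighted stream with one event per step, a suitable choice of parameters gives basis vectors with root-mean-square residual $O(N^{-1/3})$ for the joint Laplacian, uniformly in $T$ (Property 2).
- **Optimality.** For small $\varepsilon$ and $N\ge\varepsilon^{-2}$, we prove lower bounds matching both the movement per event and the temporal remainder of the transform (Theorem 4).

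## 2 Related Work

**Spectral graph transforms:** Joint time-vertex analysis on a fixed graph is developed by Loukas & Foucard (2016) and Grassi et al. (2018). We take the vertex-then-time architecture for changing graphs, and the goal of approximately diagonalizing the joint Laplacian, from Bastos et al. (2024). Le Magoarou et al. (2016) approximate the Fourier basis of one graph by a product of Givens rotations. Our rotations act in arbitrary planes and connect the bases of successive graphs.

**Updating eigendecompositions:** Exact rank-one updating is classical (Bunch et al., 1978; Gu & Eisenstat, 1994) and generally changes every eigenvector. If a matrix has few distinct eigenvalues, deflation confines the update to a small subspace. Subspace trackers exploit this by averaging eigenvalues (Karasalo, 1986; DeGroat, 1992), but each averaging introduces a new error. Our problem is to keep the error bounded over arbitrarily many updates. Beckermann et al. (2018) give low-rank updates of a fixed matrix function. Dhanjal et al. (2013) and Eini et al. (2026) track extremal eigenpairs of evolving graphs.

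**Recourse in online linear algebra:** The closest question we know is that of Woodruff & Zhou (2026). They bound the movement of one rank-$k$ projection whose Frobenius approximation cost must stay nearly optimal. We track all $N$ basis vectors and their frequencies, with a relative guarantee for every signal. Online sparsification (Cohen et al., 2016; Goranci et al., 2026) reduces the number of effective insertions, but does not control how far an eigenbasis moves at each of them. We know of no earlier bound below the trivial $O(N)$ per event for a complete basis of this accuracy under arbitrary insertions and deletions.

**Borrowed techniques:** Our potential is the log-determinant divergence, familiar from quasi-Newton methods (Byrd & Nocedal, 1989; Rodomanov & Nesterov, 2021) and joint diagonalization (Pham, 2001). Measuring it against a moving comparator follows Herbster & Warmuth (2001). Our block partition is that of the fast multipole method (Greengard & Rokhlin, 1987). Controlling a maximum through a soft-max potential is also standard (see Cohen et al., 2019).

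## 3 Preliminaries

**Temporal graphs:** Let $L_0,\dots,L_T$ be the combinatorial Laplacians of undirected graphs with nonnegative weights on the same $N\ge3$ vertices. Put $A_t=L_t+\sigma I$ with $\sigma>0$. A *unit event stream* is a sequence of simple unweighted graphs in which each step inserts or deletes one edge. For such graphs $\|L_t\|\le N$ and every nonzero eigenvalue is at least $4/N^2$. Thus $\sigma=N^{-2}$ lies below all nonzero frequencies.

**Joint Laplacian:** For a signal $x=(x_0,\dots,x_T)$, define symmetric matrices $\mathcal T$ and $\mathcal A$ by

$$x^\top\mathcal Tx=\sum_{t=1}^T\|x_t-x_{t-1}\|^2,\qquad x^\top\mathcal Ax=\sum_{t=0}^Tx_t^\top A_tx_t .$$

The joint Laplacian is $L_{\mathcal J}=\mathcal T+\mathcal A-\sigma I$. We treat time as a path. Closing it into a ring, as in the EFT, adds a term of rank $N$ and nuclear norm $2N$.

**Approximate Fourier bases:** Write $A\approx_\varepsilon B$ if $e^{-\varepsilon}B\preceq A\preceq e^\varepsilon B$. An *$\varepsilon$-Fourier basis* of $A$ is a pair $(U,D)$, with $U$ orthogonal and $D$ positive diagonal, such that $UDU^\top\approx_\varepsilon A$. The entries $d_l$ of $D$ are the *labels*. The *movement* of a sequence of bases is $\sum_t\|U_t-U_{t-1}\|_1$.

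**Moves:** A *move* replaces $(U,D)$ by $(UR,D')$ in one of two ways.

- In a *rotation*, $R$ rotates one two-dimensional plane and fixes its orthogonal complement, and $D'=D$.
- In a *relabeling*, $R$ is a Householder reflection or the identity, and exactly one label changes.

**Common notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. Throughout, $0<\varepsilon\le1$. The constants $C$ and $c$, and those implicit in $O(\cdot)$, are absolute.

## 4 Theoretical Framework: A Descent Perspective

We first need a measure of change for which one event is small. For positive definite matrices, put

$$\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_1,\qquad V(A_0,\dots,A_T)=\sum_{t=1}^T\delta(A_{t-1},A_t).$$

If $A\preceq B$ or $B\preceq A$, then $\delta(A,B)=|\log\det B-\log\det A|$. Increasing the weight of an edge $ij$ by $w$ adds $wbb^\top$ to $A=L+\sigma I$, where $b=e_i-e_j$. Hence

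$$\delta(A,A+wbb^\top)=\log(1+w\,b^\top A^{-1}b)\le\log(1+2w/\sigma).\tag{1}$$

Deletions obey the same bound because $\delta$ is symmetric. The quantity $b^\top A^{-1}b$ is a regularized effective resistance, so events inside well-connected regions are especially cheap.

We measure the error of $M=UDU^\top$ relative to a positive definite matrix $B$ by

$$\Phi(M,B)=\operatorname{tr}(B^{-1}M)-\log\det(B^{-1}M)-N\ \ge 0 .$$

Between snapshots we interpolate along

$$B\#_uB'=B^{1/2}(B^{-1/2}B'B^{-1/2})^uB^{1/2},\qquad 0\le u\le1.$$

For an edge event, this changes the weight of that edge gradually. The first lemma bounds the resulting drift of a potential.

**Lemma 1 (Drift).** *Let $M,B,B'$ be positive definite, let $B_u=B\#_uB'$, and let $f$ be smooth on $(0,\infty)$. Then*

$$\Big|\frac d{du}\operatorname{tr}f(B_u^{-1}M)\Big|\le\delta(B,B')\max_{y\in\operatorname{spec}(B_u^{-1}M)}|yf'(y)| .$$

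For $\Phi$ we have $yf'(y)=y-1$. So, while the basis is accurate, an event raises $\Phi$ by only $O(\varepsilon\delta)$.

The second lemma shows how to lower a potential. Given an integer $\ell\ge1$, define the *relative change* and the *cost* of a move by

$$Z=D^{-1/2}RD'R^\top D^{-1/2}-I,\qquad \operatorname{cost}=\ell^{-2}+\|R-I\|_1+\mathbf 1[D'\ne D].$$

**Lemma 2 (Descent).** *Let $0<\rho\le1$, $h=10^{-4}\rho$ and $c_0=10^{-9}$. Let $D$ be positive diagonal with $\log(d_{\max}/d_{\min})<2^\ell h$. For every nonzero symmetric matrix $G$, there is a move such that*

$$\langle G,Z\rangle\ \ge\ \|G\|\Big(\frac{\|Z\|_1^2}{\rho}+c_0\,\rho\operatorname{cost}\Big).\tag{2}$$

*In particular, $\|Z\|_1\le\rho$. If the move is a relabeling, then $d_l'=(1\pm\rho/50)d_l$ for some $l$. In that case $\pm v^\top Gv>0$, with the same sign, for a unit vector $v$ supported on $\{i:|\log(d_i/d_l)|\le2h\}$.*

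We apply the lemma with $G$ a negative gradient. Its strength is that the progress is proportional to the operator norm of $G$. A classical Jacobi rotation sees a single entry, which can be $N$ times smaller. To obtain (2), we group the labels at all dyadic scales. Some pair of groups carries a definite share of $\|G\|$, and we act on that pair.

## 5 Constructing a Fourier Transform for Event Streams

The tracking results use no graph structure. Let $A_0,\dots,A_T$ be any real symmetric matrices with spectra in an interval $[a,\kappa a]$, where $a>0$ and $\kappa$ is known. This includes regularized signed and normalized Laplacians. Set

$$\ell=\big\lceil\log_2\big(10^5\varepsilon^{-1}(2+\log\kappa)\big)\big\rceil,\qquad \eta=10^{-6}\varepsilon/\ell .$$

**Tracking procedure:** Start from an exact eigendecomposition of $A_0$. When $A_t$ arrives, do the following.

1. Take the least integer $n\ge1$ such that $A_t\approx_{n\varepsilon}A_{t-1}$.
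2. For $j=1,\dots,n$, put $A=A_{t-1}\#_{j/n}A_t$. While $UDU^\top\not\approx_\varepsilon A$, make the move of Lemma 2 with $\rho=\varepsilon/4$ and
$$G=I-D^{1/2}U^\top A^{-1}UD^{1/2}.$$
3. Output the current pair as $(U_t,D_t)$.

Let $V^*$ be the infimum of $V(B_0,\dots,B_T)$ over all sequences with $B_0=A_0$ and $B_t\approx_\eta A_t$. In particular, $V^*\le V(A_0,\dots,A_T)$.

**Theorem 1 (Tracking).** *The procedure is well defined, terminates at every step, and outputs an $\varepsilon$-Fourier basis of every $A_t$. Moreover,*

$$\sum_{t=1}^T\|U_t-U_{t-1}\|_1+\#\{\text{relabelings}\}\le\frac{CV^*}{\varepsilon},\qquad \#\{\text{moves}\}\le\frac{C\ell^2V^*}{\varepsilon}.$$

Eigenvalues may be repeated or may cross, and the input may be chosen after seeing earlier outputs.

**Corollary 1.**

(a) *For a unit event stream with $\sigma=N^{-2}$, the movement is $O(T\varepsilon^{-1}\log N)$. The number of moves is $O(T\ell^2\varepsilon^{-1}\log N)$, with $\ell=O(\log(2/\varepsilon)+\log\log N)$.*

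(b) *If edge weights never decrease and the final average weighted degree is $\bar d$, then the movement is $O(\varepsilon^{-1}N\log(1+\bar d/\sigma))$, regardless of $T$. The number of moves obeys the same bound multiplied by $\ell^2$.*

(c) *Suppose that $A_t\approx_\eta A_{t-1}$ for every $t$. For every sequence with $B_0=A_0$ and $B_t\approx_\eta A_t$, the number of moves is at most $C\ell\sum_t\operatorname{rank}(B_t-B_{t-1})$.*

A generic orthogonal matrix already needs about $N$ reflections. For fixed $\varepsilon$, part (b) says that the whole history of a growing unweighted graph needs only logarithmically more, up to $\log\log$ factors. That history may contain $\binom N2$ events.

Part (c) is a guarantee for each individual input, once it is finely sampled. The procedure competes with every offline method that tracks the matrix by rank-one updates at the finer accuracy $\eta$, even one that never diagonalizes it.

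The bounds above are amortized. A different potential controls every single step.

**Theorem 2 (Bound at every step).** *Let $p=\lceil\varepsilon^{-1}\log(4N)\rceil$ and $\ell'=\lceil\log_2(10^6p(2+\log\kappa))\rceil$. A deterministic online algorithm maintains an $\varepsilon$-Fourier basis of $A_t$ using at most*

$$1+Cp\,\ell'^2\,\delta(A_{t-1},A_t)$$

*moves at step $t$. For a unit event stream with $\sigma=N^{-2}$, this is $O(\varepsilon^{-1}\ell'^2\log^2N)$.*

We now define the transform $\Psi$ from the bases of Theorem 1.

1. **Vertex stage.** Compute $c_t=U_t^\top x_t$ for every $t$.
2. **Time stage.** For each index $l$, split $\{0,\dots,T\}$ into the maximal intervals on which the label $d_l$ is constant. On each interval, apply the orthonormal discrete cosine transform (DCT-II) to the sequence $c_t(l)$.

Each coefficient has a vertex frequency, namely its label. It also has a temporal frequency, which is $4\sin^2(\pi j/2n)$ for cosine $j=0,\dots,n-1$ on an interval of length $n$. Collect these frequencies in diagonal matrices $\Lambda_G$ and $\Lambda_T$.

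**Theorem 3 (Transform).** *Let $m$ be the number of moves in Theorem 1. The matrix $\Psi$ is orthogonal, and*

$$\Psi^\top\Lambda_G\Psi\approx_\varepsilon\mathcal A,\qquad \Psi^\top\Lambda_T\Psi=\mathcal T-\mathcal R,$$

*where $\|\mathcal R\|\le4$, $\|\mathcal R\|_1\le CV^*/\varepsilon$ and $\operatorname{rank}\mathcal R\le4m$.*

Thus the vertex frequencies describe the vertex variation of every signal to relative accuracy $\varepsilon$. The temporal frequencies describe temporal variation exactly on a subspace of codimension at most $4m$. For a unit event stream with $\sigma=N^{-2}$, this codimension is a fraction $O(\ell^2\varepsilon^{-1}N^{-1}\log N)$ of the dimension. Appendix C derives consequences for the spectrum of $L_{\mathcal J}$ and bounds the residuals of the basis vectors.

### 5.1 Implementation Details

We work in exact arithmetic. Each move is found from eigenvectors or singular vectors of submatrices of $G$. We do not claim that this search is faster than classical eigenvector updating.

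Once found, a move is stored in $O(N)$ numbers and updates the coefficients of a stored signal in $O(N)$ operations. All the bases together occupy $O(N^2+Nm)$ numbers, compared with $N^2(T+1)$ for separately stored eigenbases. Property 3 bounds the cost of applying $\Psi$.

## 6 Lower Bounds and Discussion

One edge suffices to show that the movement bound is sharp. Let $A$ and $A'$ be the Laplacians of the path and the cycle on $N$ vertices, each with $N^{-2}I$ added.

**Theorem 4 (Optimality).** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-2}$.*

(a) *Any $\varepsilon$-Fourier bases $(U,D)$ of $A$ and $(U',D')$ of $A'$ satisfy $\|U-U'\|_F^2\ge c\,\varepsilon^{-1}\log N$.*

(b) *Let the snapshots alternate between $A$ and $A'$. Let $\Psi$ be any orthogonal matrix, and let $\Lambda_G,\Lambda_T$ be any real diagonal matrices with $\Psi^\top\Lambda_G\Psi\approx_\varepsilon\mathcal A$. Then both the nuclear norm and the rank of $\mathcal T-\Psi^\top\Lambda_T\Psi$ are at least $c\,T\varepsilon^{-1}\log N$.*

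(c) *Any exact orthonormal eigenbases $U$ of $A$ and $U'$ of $A'$ satisfy $\|U-U'\|_F^2\ge N/10$.*

**The price of an event:** Since $\|U-U'\|\le2$, we have

$$\|U-U'\|_F^2\le2\|U-U'\|_1\le4\operatorname{rank}(U-U').$$

Part (a) applies at every step of the alternating stream, even if the stream is known in advance. Together with Corollary 1(a), it shows that the optimal amortized movement is $\Theta(\varepsilon^{-1}\log N)$ in this parameter range. This holds in both nuclear norm and squared Frobenius norm. The number of moves is determined up to the factor $\ell^2$.

**The two-stage architecture:** Part (b) places no structural restriction on $\Psi$. In the worst case over unit event streams, transforming along vertices and then along time therefore loses only a constant factor in $\|\mathcal R\|_1$.

**The need for approximation:** Part (c) allows every ordering, every choice of signs and every basis of a repeated eigenspace. No alignment of exact eigenvectors can give the stability of Theorem 1.

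## 7 Conclusion

At fixed relative accuracy, the Fourier basis of an unweighted graph can absorb an edge event with logarithmic amortized movement. For small $\varepsilon$ and large $N$, this much is necessary. The result gives time-vertex Fourier analysis a guarantee for event streams that needs neither slow variation nor eigenvalue gaps.

This work is theoretical, and its constants have not been optimized. We leave open whether the factor $\ell^2$ in the number of moves and the additional $\log N$ in Theorem 2 can be removed.

## Appendix A: Further Preliminaries

We use four standard facts. The first is in Kubo & Ando (1980). For the others, see Bhatia (1997).

**(F1)** For $0\le u\le1$, the mean $A\#_uB$ is monotone in each positive definite argument, and $(\gamma A)\#_u(\gamma B)=\gamma(A\#_uB)$ for $\gamma>0$.

**(F2)** The logarithm is operator monotone. For Hermitian $H,H'$ and real $s$, we have $\|e^{isH}-e^{isH'}\|\le|s|\,\|H-H'\|$, and likewise in nuclear norm. Hence $M\approx_\varepsilon A$ implies $\|\log M-\log A\|\le\varepsilon$ and $\|M^{is}-A^{is}\|\le|s|\varepsilon$.

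**(F3)** (Lieb–Thirring) For positive definite $P,Q$ and integers $p\ge1$, we have $\operatorname{tr}(PQ)^p\le\operatorname{tr}(P^pQ^p)$.

**(F4)** (Davis–Kahan) Let $H,H'$ be Hermitian. Let $P$ be the spectral projection of $H$ on an interval, and $Q$ that of $H'$ on a set at distance at least $\gamma>0$ from this interval. Then $\|PQ\|\le\|H-H'\|/\gamma$.

## Appendix B: Theoretical Proofs

### B.1 Proof of Lemma 1

Put $X=\log(B^{-1/2}B'B^{-1/2})$. The matrix $B_u^{-1}M$ is similar to the positive definite matrix

$$Y_u=e^{-uX/2}B^{-1/2}MB^{-1/2}e^{-uX/2}.$$

Since $\dot Y_u=-(XY_u+Y_uX)/2$, the derivative in question equals $-\operatorname{tr}(XY_uf'(Y_u))$. Its absolute value is at most $\|X\|_1\|Y_uf'(Y_u)\|$. ∎

### B.2 Proof of Lemma 2

Normalize $\|G\|=1$. Multiplying $D$ and $D'$ by a common positive scalar does not change $Z$, and we use this freedom in both cases below.

**Locating a large block.** For $0\le k\le\ell$, put

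$$q_k(i)=\Big\lfloor\frac{\log(d_i/d_{\min})}{2^kh}\Big\rfloor .$$

A *level-$k$ cell* is the set of all indices with a given value of $q_k$. By hypothesis, $q_\ell\equiv0$.

Call a pair $(i,j)$ *near* if $|q_0(i)-q_0(j)|\le1$. Assign every other pair to the largest $k<\ell$ for which $|q_k(i)-q_k(j)|\ge2$. At level $k+1$ the difference is at most $1$, so the offset $q_k(i)-q_k(j)$ is $\pm2$ or $\pm3$. Whether a pair is assigned to level $k$ depends only on its two level-$k$ cells. This partitions $G$ into blocks indexed by pairs of cells.

Blocks with the same level and the same signed offset occupy disjoint rows and disjoint columns. The norm of their sum is therefore the largest of their norms. Let $\nu$ be the largest norm of a principal submatrix of $G$ on two consecutive level-$0$ cells. Let $\gamma_k$ be the largest norm of a block assigned to level $k$, or $0$ if there is none. Then

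$$1\le3\nu+4\sum_{k<\ell}\gamma_k .$$

The numbers $\alpha_k=\frac1{16}(\ell^{-1}+2^{-k-1})$ satisfy $\sum_{k<\ell}\alpha_k<1/8$. So either $\nu\ge1/6$, or $\gamma_k\ge\alpha_k$ for some $k$.

**Case 1: $\nu\ge1/6$.** There is a unit vector $v$, supported on a union $\mathcal I$ of two consecutive level-$0$ cells, with $\pm v^\top Gv\ge1/6$ for one choice of sign. Pick $l\in\mathcal I$ and rescale so that $d_l=1$. Then $|\log d_i|\le2h$ on $\mathcal I$.

Let $R$ be the reflection exchanging $e_l$ and $v$, or the identity if $v=e_l$. It acts only on the coordinates in $\mathcal I$, and $\|R-I\|_1\le2$. Put $\theta=\rho/50=200h$ and $d_l'=1\pm\theta$. Let $E$ equal $D-I$ on $\mathcal I$ and zero elsewhere. Then $\|E\|\le3h$ and

$$RD'R^\top-D=\pm\theta vv^\top+(R-I)ER^\top+E(R-I)^\top .$$

The last two terms have total nuclear norm at most $12h$. After multiplication by $D^{-1/2}$ on both sides, this is at most $13h$. Also

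$$\|D^{-1/2}vv^\top D^{-1/2}-vv^\top\|_1\le e^{2h}-1\le3h .$$

Therefore $\|Z\mp\theta vv^\top\|_1\le14h=0.07\theta$, and

$$\langle G,Z\rangle-\frac{\|Z\|_1^2}{\rho}\ge\Big(\frac16-0.07-\frac{1.07^2}{50}\Big)\theta\ge10^{-3}\rho .$$

The cost is at most $4$. This proves (2) and the assertion about relabelings.

**Case 2: $\gamma_k\ge\alpha:=\alpha_k$.** Put $s=2^kh$ and $\tau=\min(s,1)$. Since $G$ is symmetric, there is a block $H=G_{\mathcal J\mathcal I}$ with $\|H\|\ge\alpha$, where the cell $\mathcal J$ lies two or three places above $\mathcal I$. Rescale $D$ so that the midpoint of the gap between the two cells is $0$ on the logarithmic axis. Then

$$\log d_i\in[-2s,-s/2]\quad(i\in\mathcal I),\qquad \log d_j\in[s/2,2s]\quad(j\in\mathcal J).$$

Consequently $S=H-D_{\mathcal J}^{-1}HD_{\mathcal I}$ satisfies

$$\|S\|\ge(1-e^{-s})\|H\|\ge\tau\alpha/2 .$$

Choose unit vectors $v$ supported on $\mathcal I$ and $w$ supported on $\mathcal J$ with $w^\top Sv=\|S\|$. Define

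$$K=(D^{1/2}v)(D^{-1/2}w)^\top-(D^{-1/2}w)(D^{1/2}v)^\top .$$

This matrix is skew-symmetric of rank two, and $\|K\|_1\le2e^{-s/2}$. We make the rotation

$$R=e^{\varphi K},\qquad \varphi=\frac{\alpha h}{32\tau}\le\frac\alpha{32}.$$

To compute its relative change, put

$$\widetilde K=D^{-1/2}KD^{1/2}=vw^\top-(D^{-1}w)(Dv)^\top,\qquad Z_1=\widetilde K+\widetilde K^\top .$$

The two terms of $\widetilde K$ occupy opposite off-diagonal blocks, and each has norm at most $1$. So $\|\widetilde K\|\le1$. The only nonzero blocks of $Z_1$ are $wv^\top-(D^{-1}w)(Dv)^\top$ and its transpose. Hence

$$\langle G,Z_1\rangle=2w^\top Sv\ge\tau\alpha,$$

$$\|Z_1\|_1\le2\big(\|w-D^{-1}w\|+\|v-Dv\|\big)\le4(1-e^{-2s})\le8\tau .$$

We have $I+Z=e^{\varphi\widetilde K}e^{\varphi\widetilde K^\top}$, and so $Z=\int_0^\varphi e^{u\widetilde K}Z_1e^{u\widetilde K^\top}du$. It follows that

$$\|Z-\varphi Z_1\|_1\le\|Z_1\|_1\int_0^\varphi(e^{2u}-1)\,du\le16\tau\varphi^2 .$$

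Therefore

$$\langle G,Z\rangle\ge\varphi\tau\alpha-16\tau\varphi^2\ge\frac{\alpha^2h}{64},\qquad \|Z\|_1\le16\tau\varphi=\frac{\alpha h}2 .$$

Since $h=10^{-4}\rho$, these give $\langle G,Z\rangle-\|Z\|_1^2/\rho\ge\alpha^2h/128$.

It remains to bound the cost. The definition of $\alpha$ gives $\ell^{-2}\le256\alpha^2$ and $2^{-k}\le32\alpha$. Since $\tau e^{s/2}\ge s$,

$$\|R-I\|_1\le\varphi\|K\|_1\le\frac{\alpha h}{16s}=\frac{\alpha2^{-k}}{16}\le2\alpha^2 .$$

The cost is thus at most $258\alpha^2$. As $128\cdot258\cdot10^4<10^9$, inequality (2) follows.

Finally, (2) and $\langle G,Z\rangle\le\|G\|\|Z\|_1$ imply $\|Z\|_1\le\rho$. ∎

### B.3 Proof of Theorem 1

Fix a comparison sequence with $B_0=A_0$ and $B_t\approx_\eta A_t$. When the procedure works with $A=A_{t-1}\#_uA_t$, let $B=B_{t-1}\#_uB_t$. By (F1), $B\approx_\eta A$ and the spectrum of $A$ lies in $[a,\kappa a]$. Write

$$M=UDU^\top,\qquad Y_A=D^{1/2}U^\top A^{-1}UD^{1/2},$$

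and define $Y_B$ in the same way. Thus $G=I-Y_A$.

**Lemma 2 always applies.** We show by induction that all labels stay in $[a/e,e\kappa a]$. If a move increases $d_l$, the vector $v$ of Lemma 2 satisfies

$$1>v^\top Y_Av\ge e^{-2h}d_l/(\kappa a).$$

The new label is then at most $1.02e^{2h}\kappa a\le e\kappa a$. If a move decreases $d_l$, then $1<v^\top Y_Av\le e^{2h}d_l/a$, so the new label is at least $0.98e^{-2h}a\ge a/e$. Hence $\log(d_{\max}/d_{\min})\le2+\log\kappa<2^\ell h$ at all times.

**Each move lowers the potential.** A move is made only if $Y_A$ has an eigenvalue outside $[e^{-\varepsilon},e^\varepsilon]$. Then $g:=\|G\|\ge1-e^{-\varepsilon}\ge\varepsilon/2=2\rho$. Since $Y_B\approx_\eta Y_A$,

$$\|Y_B-Y_A\|\le(e^\eta-1)(1+g)\le\frac{6\eta g}\varepsilon\le\frac{g\sqrt{c_0}}\ell .$$

The move replaces $M$ by $M'=UD^{1/2}(I+Z)D^{1/2}U^\top$. Put $z=\|Z\|_1\le1/4$. Using $\log\det(I+Z)\ge\operatorname{tr}Z-z^2$, we obtain

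$$\Phi(M,B)-\Phi(M',B)=-\langle Y_B,Z\rangle+\log\det(I+Z)\ge\langle G,Z\rangle-\frac{g\sqrt{c_0}}\ell z-z^2 .$$

The two error terms are controlled by

$$z^2\le\frac{gz^2}{2\rho},\qquad \frac{\sqrt{c_0}}\ell z\le\frac{z^2}{2\rho}+\frac{c_0\rho}{2\ell^2}.$$

By (2) and $\operatorname{cost}\ge\ell^{-2}$, we conclude that

$$\Phi(M,B)-\Phi(M',B)\ge\frac{gc_0\rho}2\operatorname{cost}\ge\frac{c_0\varepsilon^2}{16}\operatorname{cost}.\tag{3}$$

Since $\Phi\ge0$, every loop terminates. The outputs are $\varepsilon$-Fourier bases by the stopping rule.

**The input raises the potential slowly.** As $u$ runs from $(j-1)/n$ to $j/n$, the matrix $M$ is fixed and

$$M\approx_\varepsilon A_{t-1}\#_{(j-1)/n}A_t\approx_\varepsilon A_{t-1}\#_uA_t\approx_\eta B_{t-1}\#_uB_t .$$

All eigenvalues $y$ of $B^{-1}M$ therefore satisfy $|y-1|\le e^{3\varepsilon}-1\le20\varepsilon$. Apply Lemma 1 with $f(y)=y-1-\log y$. The total increase of $\Phi$ during step $t$ is at most $20\varepsilon\,\delta(B_{t-1},B_t)$.

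Initially $\Phi=0$. Summing (3) over all moves gives

$$\sum_{\text{moves}}\operatorname{cost}\le\frac{320}{c_0\varepsilon}\,V(B_0,\dots,B_T).$$

The procedure does not depend on the comparison sequence, so we may take the infimum. Both bounds now follow from the definition of cost, the identity $\|UR-U\|_1=\|R-I\|_1$, and the triangle inequality. ∎

### B.4 Proof of Corollary 1

(a) By (1), $V^*\le T\log(1+2N^2)$. We may take $\kappa=N^3+1$.

(b) The matrices $A_t$ increase, so their variation telescopes. By concavity of the logarithm,

$$V^*\le\log\frac{\det A_T}{\det A_0}\le\log\det(I+L_T/\sigma)\le N\log(1+\bar d/\sigma).$$

(c) We have $B_t\approx_{3\eta}B_{t-1}$. The matrix $\log(B_{t-1}^{-1/2}B_tB_{t-1}^{-1/2})$ thus has norm at most $3\eta$, and it has the same rank as $B_t-B_{t-1}$. Hence $V^*\le3\eta\sum_t\operatorname{rank}(B_t-B_{t-1})$. Substitute this into Theorem 1. ∎

### B.5 Proof of Theorem 2

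Put $\rho=1/(10p)$ and $\zeta=c_0/(40p\ell'^2)$. For the current matrix $A$, let $Y=Y_A$ be as in B.3, and define

$$\Phi_p=\operatorname{tr}(Y^p+Y^{-p}),\qquad \mu=\|Y^p+Y^{-p}\|=2\cosh(p\|\log Y\|).$$

Start from an exact eigendecomposition. Divide the interpolation from $A_{t-1}$ to $A_t$ into $\lceil\delta(A_{t-1},A_t)/\zeta\rceil$ equal substeps. After a substep, do nothing if $\mu\le4$. Otherwise make one move of Lemma 2, with parameters $\rho,\ell'$ and $G=Y^{-p}-Y^p$. The number of moves is as claimed.

We prove by induction that $\Phi_p\le4N$ after each round. This implies $\|\log Y\|\le p^{-1}\log(4N)\le\varepsilon$, so the basis is accurate. It also keeps the labels in $[a/e,e\kappa a]$, so Lemma 2 applies in the next round. Initially $\Phi_p=2N$.

Let $\mu$ be the value at the end of a substep. If $\mu\le4$, then $\Phi_p\le N\mu\le4N$. Suppose instead that $\mu>4$. During the substep, $\|\log Y\|$ varies by at most $\zeta$, so $\|Y^p+Y^{-p}\|\le e^{p\zeta}\mu\le2\mu$ throughout. By Lemma 1, the substep has raised $\Phi_p$ by at most

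$$2p\zeta\mu=\frac{c_0\mu}{20\ell'^2}.\tag{4}$$

After the move, the new $Y$ is similar to $Y(I+Z)$. For real $|y|\le\rho$, Taylor's theorem gives $(1+y)^{\pm p}\le1\pm py+2p^2y^2$. By (F3), the new potential is therefore at most

$$\operatorname{tr}Y^p(I+Z)^p+\operatorname{tr}Y^{-p}(I+Z)^{-p}\le\Phi_p-p\langle G,Z\rangle+2p^2\mu\|Z\|_1^2 .$$

Since $\|G\|=\sqrt{\mu^2-4}\ge\mu/2$, inequality (2) gives

$$p\langle G,Z\rangle\ge5p^2\mu\|Z\|_1^2+\frac{c_0\mu}{20\ell'^2}.$$

The move thus removes at least the increase (4), which completes the induction. The bound for unit event streams follows from (1). ∎

### B.6 Proof of Theorem 3

Both stages are orthogonal. The time stage mixes only coefficients with equal labels, so

$$\Psi^\top\Lambda_G\Psi=\bigoplus_tU_tD_tU_t^\top\approx_\varepsilon\mathcal A .$$

Let $Q_t$ be the coordinate projection onto the indices whose labels differ between times $t-1$ and $t$. The DCT-II diagonalizes the Laplacian of a path, with the stated temporal frequencies as eigenvalues. Hence

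$$x^\top\Psi^\top\Lambda_T\Psi x=\sum_{t=1}^T\|(I-Q_t)(c_t-c_{t-1})\|^2 .$$

Subtracting this from $x^\top\mathcal Tx$ gives

$$x^\top\mathcal Rx=\sum_{t=1}^T\Big(\|Q_t(c_t-c_{t-1})\|^2+2x_t^\top(U_tU_{t-1}^\top-I)x_{t-1}\Big).$$

In each summand, the first quadratic form has rank $\operatorname{rank}Q_t$ and nuclear norm $2\operatorname{rank}Q_t$. The second has rank $2\operatorname{rank}(U_t-U_{t-1})$ and nuclear norm $2\|U_t-U_{t-1}\|_1$. Theorem 1 now bounds $\|\mathcal R\|_1$.

A rotation contributes at most $4$ to the rank and a relabeling at most $3$, so $\operatorname{rank}\mathcal R\le4m$. Finally, both $\mathcal T$ and $\Lambda_T$ have spectra in $[0,4]$, so $\|\mathcal R\|\le4$. ∎

### B.7 Proof of Theorem 4

We take $\varepsilon_0\le10^{-7}$ small enough that $N\ge\varepsilon_0^{-2}$ is as large as needed below.

**Eigenvectors and overlaps.** Number the vertices $0,\dots,N-1$, so that $A'=A+bb^\top$ with $b=e_0-e_{N-1}$. Put

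$$\theta_j=\frac{\pi j}{2N},\qquad \lambda_j=4\sin^2\theta_j,\qquad \xi_j=\log(\lambda_j+N^{-2}).$$

The path Laplacian has unit eigenvectors $\psi_j$, $0\le j<N$, with eigenvalues $\lambda_j$. Here $\psi_0$ is constant, and $\psi_j(n)=\sqrt{2/N}\cos((2n+1)\theta_j)$ for $j\ge1$.

An orthonormal eigenbasis of the cycle consists of the $\psi_k$ with $k$ even, together with

$$\phi_k(n)=\sqrt{2/N}\sin((2n+1)\theta_k),\qquad k\text{ even},\ 2\le k\le N.$$

If $\phi_N$ occurs, it is divided by $\sqrt2$. The eigenvalue of $\phi_k$ is $\lambda_k$, and $\phi_k\perp\psi_j$ for even $j$.

For odd $j$ and even $k<N$, the identity $(\lambda_k-\lambda_j)\langle\phi_k,\psi_j\rangle=\langle\phi_k,b\rangle\langle b,\psi_j\rangle=\frac8N\sin\theta_k\cos\theta_j$ gives

$$\langle\phi_k,\psi_j\rangle=\frac1N\Big(\frac1{\sin(\theta_k-\theta_j)}+\frac1{\sin(\theta_k+\theta_j)}\Big).\tag{5}$$

For $k=N$ the right side is divided by $\sqrt2$. We have $\sin(\theta_k+\theta_j)\ge|\sin(\theta_k-\theta_j)|\ge|k-j|/N$. So, for odd $j$ and even $k$,

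$$|\langle\phi_k,\psi_j\rangle|\le\frac2{|k-j|},\qquad\text{and}\qquad\langle\phi_k,\psi_j\rangle\ge\frac2{\pi(k-j)}\ \text{ if } j<k<N.\tag{6}$$

As a function of real $j\in[0,N]$, the quantity $\xi_j$ is increasing, with derivative $\frac2j\,\theta_j\cot\theta_j\cdot\lambda_j/(\lambda_j+N^{-2})$. Since $\lambda_j\ge4/N^2$ for $j\ge1$,

$$\frac{d\xi_j}{dj}\le\frac2j\ \text{ on }[1,N],\qquad \frac{d\xi_j}{dj}\ge\frac1j\ \text{ on }[1,N/2].\tag{7}$$

**An oscillating filter.** Put $s=10^{-7}/\varepsilon$, so that $1\le s\le\sqrt N$. Let $F=A^{is}$ and $F'=A'^{is}$. Let $\Pi$ project onto the $\psi_j$ with $N^{2/3}\le j\le N/16$, and put $X=\Pi(F'-F)$. We claim that

$$\|X\|_1\le\|F'-F\|_1\le s\log N\le400\|X\|_F^2 .\tag{8}$$

By (F2), $\log A'-\log A$ is positive semidefinite. Its trace is $\log(1+b^\top A^{-1}b)\le\log N$, because the path has end-to-end resistance $N-1$. Another use of (F2) gives the second inequality of (8).

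For the last inequality, take an odd $j\in[N^{2/3},N/16]$ and an even $k$ with $0<k-j\le j/s$. Since $j\ge s$, there are at least $j/(3s)$ such $k$. By (7),

$$\frac{s(k-j)}{2j}\le s(\xi_k-\xi_j)\le2 .$$

Using (6) and $|e^{iu}-1|\ge0.8u$ on $[0,2]$, we get

$$|\psi_j^\top X\phi_k|=|e^{is\xi_k}-e^{is\xi_j}|\,\langle\phi_k,\psi_j\rangle\ge\frac s{4j}.$$

Summing squares over these pairs gives $\|X\|_F^2\ge\frac s{48}\big(\frac16\log N-O(1)\big)$. This proves (8) for large $N$.

**Proof of (a).** Let $u_l,u_l'$ be the columns of $U,U'$, and put $y_l=\log d_l$ and $y_l'=\log d_l'$. Partition the indices into three sets:

- $S_1$ contains those with $\|u_l-u_l'\|>1/2$.
- $S_2$ contains those outside $S_1$ for which $y_l$ is at distance more than $1/2$ from $[\xi_{N^{2/3}},\xi_{N/16}]$.
- $S_3$ contains the rest.

We first show that

$$|y_l-y_l'|\le4000\varepsilon\qquad(l\in S_3).\tag{9}$$

Let $P$ be the spectral projection of $\log A$ on $[y_l-8\varepsilon,y_l+8\varepsilon]$. Define $P'$ in the same way from $\log A'$ and $y_l'$. By (F2), $\|(\log A-y_l)u_l\|\le\varepsilon$, so $\|u_l-Pu_l\|\le1/8$. Likewise $\|u_l'-P'u_l'\|\le1/8$. Since $\langle u_l,u_l'\rangle\ge7/8$,

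$$\|PP'\|\ge\langle Pu_l,P'u_l'\rangle\ge5/8 .$$

In particular, the set $\mathcal I=\{j:|\xi_j-y_l|\le8\varepsilon\}$ of eigenvalue indices is nonempty. By (7) it lies in $[N^{2/3}/2,N/8]$. Its least element $j_0$ satisfies $\varepsilon j_0\ge1$, and (7) gives

$$|\mathcal I|\le1+j_0(e^{16\varepsilon}-1)\le18\varepsilon j_0 .$$

Suppose that (9) fails. Take $j\in\mathcal I$ and any $\phi_k$ in the range of $P'$. Then $|\xi_k-\xi_j|\ge3984\varepsilon$. By (7), $|\log(k/j)|\ge1992\varepsilon$, and so $|k-j|\ge1000\varepsilon j_0$. Any $\psi_k$ from the cycle basis in the range of $P'$ has $k\ne j$ and is orthogonal to $\psi_j$. Thus (6) gives

$$\|PP'\|_F^2\le|\mathcal I|\sum_{|n|\ge1000\varepsilon j_0}\frac4{n^2}\le\frac{18\cdot16}{1000}<\Big(\frac58\Big)^2 .$$

This contradiction proves (9).

Now let $\Gamma_q$ be the part of the diagonal matrix $D'^{is}-D^{is}$ indexed by $S_q$. By (F2),

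$$F'-F=E+\big(U'D'^{is}U'^\top-UD'^{is}U^\top\big)+\sum_{q=1}^3U\Gamma_qU^\top,\qquad\|E\|\le2s\varepsilon .$$

Write $\Delta=\|U-U'\|_F$. The other terms are bounded as follows.

- The term in parentheses has Frobenius norm at most $2\Delta$.
- Since $|S_1|\le4\Delta^2$, we have $\|\Gamma_1\|_F\le4\Delta$.
- By (F4), applied to $\log A$ and $U(\log D)U^\top$, we have $\|\Pi U\Gamma_2U^\top\|\le4\varepsilon\le4s\varepsilon$.
- By (9), $\|\Gamma_3\|\le4000s\varepsilon$.

Take the inner product with $X=\Pi X$. Since $\langle X,F'-F\rangle=\|X\|_F^2$,

$$\|X\|_F^2\le4006\,s\varepsilon\|X\|_1+6\Delta\|X\|_F .$$

By (8) and $s\varepsilon=10^{-7}$, the first term on the right is at most $\frac12\|X\|_F^2$. Hence $\Delta\ge\|X\|_F/12$, and (8) gives (a).

**Proof of (b).** Put $\mathcal R=\mathcal T-\Psi^\top\Lambda_T\Psi$, $\mathcal F=\mathcal A^{is}$ and $\widetilde{\mathcal F}=\Psi^\top\Lambda_G^{is}\Psi$. The commutator $W=[\mathcal T,\mathcal F]$ has $2T$ nonzero blocks, each equal to $\pm(F'-F)$. By (8),

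$$\|W\|_1\le2Ts\log N\le400\|W\|_F^2 .$$

Since $\widetilde{\mathcal F}$ commutes with $\Psi^\top\Lambda_T\Psi$, we can write $W=W_1+W_2$, where

$$W_1=[\mathcal T-2I,\mathcal F-\widetilde{\mathcal F}],\qquad W_2=[\mathcal T-2I,\widetilde{\mathcal F}]=[\mathcal R,\widetilde{\mathcal F}].$$

By (F2), $\|W_1\|\le4s\varepsilon$. Therefore

$$\|W\|_F^2\le1600s\varepsilon\|W\|_F^2+\|W\|_F\|W_2\|_F .$$

It follows that $\|W_2\|_F^2\ge\frac14\|W\|_F^2\ge Ts\log N/800$. On the other hand, $\|W_2\|\le4$, so

$$\|W_2\|_F^2\le4\|W_2\|_1\le8\|\mathcal R\|_1,\qquad \|W_2\|_F^2\le16\operatorname{rank}W_2\le32\operatorname{rank}\mathcal R .$$

This proves (b).

**Proof of (c).** The path has simple spectrum, so the columns of $U$ are the vectors $\pm\psi_j$ in some order. Take an odd $j\in[N/4,3N/4]$. Every eigenspace of the cycle is spanned by one or both of $\psi_k,\phi_k$ for a single even $k$. By (5), the overlap of $\psi_j$ with any unit eigenvector of the cycle is at most

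$$\frac1{N\sin(\pi/2N)}+\frac1{N\sin(\pi/8)}\le\frac34$$

in absolute value. Each of these columns, of which there are at least $N/4-1$, contributes at least $1/2$ to $\|U-U'\|_F^2$. ∎

## Appendix C: Properties of the Transform

Let $\Psi$ be the transform of Theorem 3, built with $m$ moves.

**Property 1 (Joint spectrum).** *Fix any coupling $\beta>0$. Let $\mu_k$ be the eigenvalues of $\beta\mathcal T+\mathcal A$, and $\nu_k$ the diagonal entries of $\beta\Lambda_T+\Lambda_G$, both in increasing order. Whenever the indices are in range,*

$$e^{-\varepsilon}\nu_{k-4m}\le\mu_k\le e^\varepsilon\nu_{k+4m}.$$

**Property 2 (Residuals).** *For a unit event stream, take $\sigma=N$ and $\varepsilon=N^{-4/3}$. Let $\chi_i$ be the $i$-th column of $\Psi^\top$, and put $f_i=(\Lambda_T+\Lambda_G)_{ii}-\sigma$. Then*

$$\frac1{N(T+1)}\sum_i\|L_{\mathcal J}\chi_i-f_i\chi_i\|^2\le CN^{-2/3}.$$

This is a mean-square form of the pseudospectral guarantee sought by Bastos et al. (2024). It holds for every $T$ and improves as the graph grows.

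**Property 3 (Cost of applying the transform).** *Suppose that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations, where $\omega>2$. Given $U_0$ and the moves, $\Psi x$ can be computed in*

$$O\big(N^{\omega-1}(N+T+m)+NT\log(T+2)\big)$$

*operations. The implied constant depends on the multiplication algorithm.*

For $m=0$ this is the cost of the joint Fourier transform of a fixed graph with a dense eigenbasis. For a growing graph, Corollary 1(b) bounds the additional cost independently of $T$.

### C.1 Proofs of Properties

*Property 1.* Since $\Lambda_T\succeq0$, Theorem 3 gives

$$\Psi^\top(\beta\Lambda_T+\Lambda_G)\Psi\approx_\varepsilon\beta\mathcal T+\mathcal A-\beta\mathcal R .$$

Apply the min-max principle, and then eigenvalue interlacing for a perturbation of rank at most $4m$. ∎

*Property 2.* Here $\|\mathcal A\|\le2N$, so $\mathcal E=\mathcal A-\Psi^\top\Lambda_G\Psi$ has norm at most $2N(e^\varepsilon-1)\le4N^{-1/3}$. By (1), $V^*\le2T/N$. Theorem 3 then gives $\|\mathcal R\|_F^2\le4\|\mathcal R\|_1=O(TN^{1/3})$. The $i$-th residual equals $(\mathcal E+\mathcal R)\chi_i$. The sum of the squared residuals is therefore at most $2N(T+1)\|\mathcal E\|^2+2\|\mathcal R\|_F^2$, which proves the claim. ∎

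*Property 3.* The time stage costs $O(NT\log(T+2))$ by fast cosine transforms. For the vertex stage, write each move as at most two reflections. List the reflections and snapshots in chronological order, and cut the list into $O(1+(T+m)/N)$ batches of at most $N$ items.

Consider a batch with initial basis $\bar U$ and reflections $I-2w_jw_j^\top$. Suppose that snapshot $t$ comes after the first $k(t)$ of them. With $z_t=\bar U^\top x_t$, we have

$$U_t^\top x_t=z_t-\sum_{j\le k(t)}\beta_{jt}w_j,\qquad\text{where}\quad\tfrac12\beta_{jt}+\sum_{i<j}(w_j^\top w_i)\beta_{it}=w_j^\top z_t .$$

The matrix of this triangular system does not depend on $t$. Solve the system for all snapshots of the batch at once, discard the entries with $j>k(t)$, and multiply by the matrix with columns $w_j$. The same computation, applied to the columns of $\bar U^\top$, gives the initial basis of the next batch. Each batch needs a constant number of matrix products and one triangular inversion, and so costs $O(N^\omega)$. ∎
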